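# Continual Lifting and Stacked Linear MPC Locally Stabilize Linearly Stabilizable Gaits without an Accurate Koopman Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear model predictive control (MPC) on a learned Koopman model can make a simulated humanoid walk, although a constant input matrix cannot describe a robot whose input gain changes with contact. Existing stability guarantees for such controllers assume a small model error. This paper proves one that does not.

We consider finitely many feasible periodic gaits of a sampled plant that is smooth near the reference points and has a stabilizable linearization. We study a variant of the incremental Koopman algorithm. Each round fits a time-invariant lifted model to small perturbations of the current closed loop and adds its linear MPC to the controller. If the initial closed loop has $r$ Floquet multipliers on or outside the unit circle, then at most $r$ rounds make every gait locally exponentially stable. The model must be nearly the best in its class, but even the best model may miss almost all of the one-step input response.

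Each round needs a long horizon, a tuned input penalty and an arbitrarily small generic change of the feedback gain. It uses a single input direction when several modes share the largest growth rate. On one family of gaits, no number of rounds suffices without lifting, and $r$ rounds are necessary when fits are exact and gains are unperturbed.

## 1 Introduction

A legged robot responds to the same joint command differently in stance and in swing. Model-based controllers usually account for this with nonlinear or time-varying models. Koopman methods offer a cheaper route: lift the state to $z=g(x)$, fit $z^+=\hat Az+\hat Bu$, and solve a quadratic program (Korda and Mezić, 2018; Shi and Meng, 2022). Li et al. (2024) took this route to whole-body locomotion. Their incremental algorithm alternates between collecting closed-loop data and refitting with a larger lift, and it tracks well after a few rounds.

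Their explanation is that the model approaches the true dynamics as data and dimension grow. This fails for the predictor that the MPC uses. Since $z$ contains $x$, the model assigns one input gain to all phases of a gait, and an error remains in every dimension (Proposition 1). The stability guarantees we know for these predictors require a small error (Shang et al., 2025) or approximate first-order matching at an equilibrium (Abuduweili and Liu, 2026). They leave a basic question open: *can relearning and lifting stabilize a gait while the model stays wrong?*

We answer yes, locally, for a loop that stacks each new MPC on the previous controller. The effect of an MPC on volume growth is a product of one factor per gait phase. The model may get every factor wrong, but least squares gets their arithmetic mean exactly right. The inequality of arithmetic and geometric means then bounds the true product. A long horizon confines this contraction to the fastest unstable modes, so one of them can be stabilized without losing a stable one.

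The contributions are as follows.

1. We prove that, with suitably chosen horizons and penalties, this loop locally stabilizes every finite repository of linearly stabilizable periodic gaits. It takes at most one round per unstable multiplier, whatever the irreducible model error (Theorem 1).
2. We identify the quantity that a constant input matrix predicts exactly, and derive from it a descent inequality for the true closed loop (Lemma 2, Theorem 2).
3. We give gaits on which both relearning and lifting are needed (Proposition 2).

## 2 Problem Formulation

### 2.1 Legged Robot System

The plant is $x^+=f(x,u)$, with $x\in\mathbb R^{n'}$ and $u$ in a box in $\mathbb R^{m'}$. The repository consists of finitely many periodic gaits with periods $p_i$. Put $p=\sum_ip_i$. A *phase* $t$ labels one of the $p$ reference pairs $(x_t^*,u_t^*)$, and $t+1$ is the next phase of the same gait. We write $\langle\cdot\rangle$ for the average over all phases. It is invariant under $t\mapsto t+1$.

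**Assumption 1 (Regular references).** *The states $x_t^*$ are distinct, $x^*_{t+1}=f(x_t^*,u_t^*)$, and each $u_t^*$ is interior to the box. The map $f$ is $C^2$ near each reference pair, with Jacobians $A_t,B_t$.*

Elsewhere $f$ may be discontinuous. The assumption covers smooth contact modes separated by transversal impacts that occur one at a time, strictly between samples. The matrices $A_t$ may be singular, and $B_t$ may vanish or change sign.

A *controller* is a law $u=\pi_t(x)$ that is $C^2$ near $x_t^*$ and satisfies $\pi_t(x_t^*)=u_t^*$. Replaying a demonstration in open loop is an example. Its gain is $K_t=-D\pi_t(x_t^*)$, and we set
$$F_t=A_t-B_tK_t,\qquad \Phi_t^h=F_{t+h-1}\cdots F_t,\qquad \Phi_t^0=I.$$
The *multipliers* of gait $i$ are the eigenvalues $\mu$ of $\Phi_t^{p_i}$, for any phase $t$ of that gait. Counting over all gaits with multiplicity, define
$$r(K)=\#\{\mu:|\mu|\ge1\},\qquad M(K)=\prod_\mu\max(1,|\mu|),\qquad \lambda=\max_\mu|\mu|^{1/p_i}.$$
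The multipliers that attain $\lambda$ are *dominant*, and $q$ is their number. All gaits are locally exponentially stable if and only if $r(K)=0$.

**Assumption 2 (Linear stabilizability).** *Some gain $K$ has $r(K)=0$.*

This assumption is necessary for any controller to achieve local exponential stability.

### 2.2 Lifted Model

Fix a controller and a matrix $U\in\mathbb R^{m'\times k}$ of input directions. Apply $u=\pi_t(x)+Uv$, and regard $v$ as the new input. A *model* is
$$z=g(x)=[x;g'(x)],\qquad z^+=\hat Az+\hat Bv,\qquad x=Pz,$$
where $g$ is $C^2$ near the references and reproduces them: $\hat Ag(x_t^*)=g(x_{t+1}^*)$.

Stack the steps $h=1,\dots,H$ vertically. The true free and impulse responses are
$$O_t=(\Phi_t^h)_h,\qquad G_t=(\Phi_{t+1}^{h-1}B_tU)_h,$$
and those of the model are
$$\hat O_t=(P\hat A^hDg(x_t^*))_h,\qquad \hat G=(P\hat A^{h-1}\hat B)_h.$$
Thus $\hat O_t$ can depend on the phase, while $\hat G$ cannot.

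Let $\mathcal G_t$ be the true linearized map from $(v_0,\dots,v_{H-1})$ to the next $H$ state errors. Its average $\mathcal G=\langle\mathcal G_t\rangle$ is block lower triangular and Toeplitz, with first block column $\bar G=\langle G_t\rangle$. Let $\hat{\mathcal G}$ be the corresponding Toeplitz matrix of $\hat G$.

### 2.3 Linear Model Predictive Control

At phase $t$, the MPC sets $z_0=g(x)$, solves
$$\min_{v_0,\dots,v_{H-1}}\ \sum_{h=1}^H\|Pz_h-x^*_{t+h}\|^2+R\sum_{h=0}^{H-1}\|v_h\|^2\quad\text{s.t.}\quad z_{h+1}=\hat Az_h+\hat Bv_h,\tag{1}$$
and applies $v_0$. Here $R>0$ is a scalar. A box constraint on $v$ with $0$ in its interior is inactive near the references.

Let $E$ be the first block column of the identity, and define
$$L=E^\top(RI+\mathcal G^\top\mathcal G)^{-1}\mathcal G^\top.$$
Define $\hat L$ in the same way from $\hat{\mathcal G}$. Adding the MPC to the controller changes the gain to
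$$K_t^+=K_t+U\hat L\hat O_t.\tag{2}$$

## 3 Stacked Incremental Koopman Algorithm

### 3.1 Training with Given Data

A rollout starts at $x_t^*+\varepsilon\xi$, with $t$ uniform, and applies $v_h=\varepsilon w_h$. All entries of $\xi$ and $w$ are independent random signs. We measure a model by its small-signal multi-step loss
$$\mathcal L=\lim_{\varepsilon\to0}\varepsilon^{-2}\,\mathbb E\sum_{h=1}^H\|P\hat z_h-x_h\|^2,$$
where $\hat z_h$ is the model's rollout. The loss of Li et al. also has a discount and a latent term. The discount does not change the minimizers of $\mathcal L$. The error in the coordinates $g'$ can be made arbitrarily small by rescaling them, which leaves $P\hat z_h$ unchanged.

**Proposition 1.** *Every model has $\mathcal L=\mathcal L_{\min}+\Delta$, where*
$$\mathcal L_{\min}=\big\langle\|\mathcal G_t-\mathcal G\|_F^2\big\rangle,\qquad \Delta=\big\langle\|\hat O_t-O_t\|_F^2\big\rangle+\|\hat{\mathcal G}-\mathcal G\|_F^2.$$
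*Latent dimension $n'(H+1)+p$ suffices for $\Delta=0$. The floor $\mathcal L_{\min}$ is positive whenever $B_tU$ depends on $t$.*

We call $\Delta$ the *excess loss*. The results below restrict $\Delta$ and place no condition on $\mathcal L_{\min}$.

### 3.2 Continual Learning and Lifting

Averaging over phases can hide an unstable mode from the model. Let $\mathcal F$ be the cyclic block matrix defined by $(\mathcal Fc)_{t+1}=F_tc_t$. Its eigenvalues are the $p_i$-th roots of the multipliers. The averaged transfer function is
$$T(z)=\sum_{h\ge1}\big\langle\Phi_{t+1}^{h-1}B_t\big\rangle z^{-h}.$$

A gain is *visible* if:

- $\mathcal F$ has no eigenvalue on the unit circle;
- its eigenvalues outside the circle are simple;
- every multiplier outside the circle has a $p_i$-th root that is a pole of $T$.

**Lemma 1.** *Under Assumption 2, the visible gains form an open dense set.*

For a visible gain with $\lambda>1$, call $U$ *admissible* if $T(z)U$ retains all poles of $T$ of modulus $\lambda$. The identity is admissible, and so is almost every single column.

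One round consists of three steps (see Appendix B).

1. Make the gain visible by a small change that does not increase $r$. Stop if $r=0$.
2. Take $U=I$ if $q=1$, and an admissible column otherwise. Fit a model to fresh rollouts of the current closed loop.
3. Add the MPC (1) to the controller, and append its latent coordinates to the lift.

The model class and the form of the MPC are those of Li et al. The loop differs from theirs in four ways. It stacks controllers instead of replacing them, uses small dithered rollouts instead of accumulated failures, perturbs the gain, and chooses $H$, $R$ and $U$ in each round.

### 3.3 Theoretical Analysis

**Theorem 1 (Finite termination).** *Let Assumptions 1 and 2 hold, and start from any controller, with gain $K^{(0)}$. In each round, choose the horizon, excess loss and penalty as in Theorem 2(a). Then after at most $r(K^{(0)})$ rounds, every gait is locally exponentially stable for the nonlinear plant.*

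*These choices always exist, and the gain perturbations can be arbitrarily small. A model of dimension $n'(H+1)+p$ suffices in each round. It can be learned from finitely many rollouts with any prescribed probability below one.*

To describe one round, define
$$S_t=LG_t,\qquad s_t=\operatorname{tr}S_t,\qquad \bar S=I-E^\top(I+\mathcal G^\top\mathcal G/R)^{-1}E,\qquad \tau=\operatorname{tr}\bar S.$$
The matrices $S_t$ depend on the true response at each phase. The matrix $\bar S$ depends only on the best model. It is symmetric, with eigenvalues in $[0,1)$.

**Lemma 2 (Averaging identity).** *If $\Delta=0$, then for every $H$ and $R$ the new closed loop satisfies*
$$\det F_t^+=\det(I-S_t)\,\det F_t,\qquad \langle S_t\rangle=\bar S.$$

With one input, the volume factor at phase $t$ is $1-s_t$. We say that the MPC *overshoots* if some $s_t>1$. Without overshoot,
$$0\le\prod_t(1-s_t)\le(1-\tau)^p.\tag{3}$$
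The plant therefore contracts volume at least as much as the model predicts, even when some $s_t$ are negative.

**Theorem 2 (One round).** *Let $K$ be visible with $r(K)\ge1$, and let $U$ be admissible. There is $\rho_0>0$ such that, for all $\rho\in(0,\rho_0]$ and $\eta>0$, there are $H_0$ and $\delta>0$ with the following property.*

*Let $H\ge H_0$ and $\Delta\le\delta\lambda^{2H}$. Let $R_*$ be the smallest number at least $\rho\lambda^{2H}$ such that no penalty $R\ge R_*$ overshoots.*

*(a) If $\min(k,q)=1$ and $|R/R_*-1|\le\delta$, then $r(K^+)<r(K)$.*

*(b) If $\min(k,q)=1$ and $R\ge R_*$, then $r(K^+)\le r(K)$. In case of equality,*
$$M(K^+)\le(1-\tau)^pM(K)+\eta.$$

*(c) For any $k$ and $q$, suppose $\rho\le R\lambda^{-2H}\le\rho_0$ and $\langle\|S_t\|_F^2\rangle\le\frac14\min(1,\ln\lambda)$. Then $r(K^+)<r(K)$.*

Parts (a) and (b) justify a scalar search. As $R$ decreases from infinity, the number of unstable multipliers drops before it can rise. Part (c) allows all inputs and needs no fine tuning when the correction per sample is small.

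The energy of a rollout has order $\lambda^{2H}$, so $\delta$ is a relative tolerance that does not shrink with the horizon. The number of rollouts needed is also independent of $H$ (Lemma C.2).

**Remark.** Suppose some gain achieves $\lambda<\alpha<1$. The results apply to $(A_t/\alpha,B_t/\alpha)$. This amounts to weighting step $h$ by $\alpha^{-2h}$ in the loss and in (1), and scaling $w_h$ by $\alpha^h$. The loop then reaches decay rate $\alpha$, with at most one round per multiplier of modulus at least $\alpha^{p_i}$.

## 4 Examples

Exact examples address three questions. **Q1** Can the loop succeed when the learned input gain has the wrong sign? **Q2** Is relearning needed? **Q3** Is lifting needed?

### 4.1 An Input Gain of the Wrong Sign

Take two postures, each a gait of period one, with scalar error dynamics $e^+=2e+2u$ and $e^+=2e-u$. The best model has one-step input gain $1/2$ in every round.

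In the first round, $H=1$ and $R=3/4$ give $L=1/2$. Both postures receive gain $1$, and their multipliers become $0$ and $3$.

In the second round, take $H=2$ and $R=1$. Then $\bar G=(1/2,-3/2)^\top$ and $L=(10,-24)/61$. The free responses are $(0,0)^\top$ and $(3,9)^\top$, so the added gains are $0$ and $-186/61$. The final multipliers are $0$ and $-3/61$. This answers **Q1**.

### 4.2 Ablation on Relearning and on Dimension

Fix $d\ge2$. Consider one gait of period $d$ in $\mathbb R^d$ with a single input. Let $A_t=2I$, let $B_t$ be the $t$-th unit vector, and start from $K=0$. Then $r=d$. The gain $K_t=2B_t^\top$ makes all multipliers zero, so Theorem 1 applies.

**Proposition 2.** *For this gait, with $U=1$:*

*(a) Every model satisfies $\langle\|B_t-P\hat B\|^2\rangle\ge(1-1/d)\langle\|B_t\|^2\rangle$.*

*(b) With $\Delta=0$ and no gain perturbations, fewer than $d$ rounds leave the gait unstable, for all horizons and penalties.*

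*(c) With unlifted linear models of the tracking error and no gain perturbations, the gait is unstable after any number of rounds.*

*Proof.* For (a), the left side is smallest at $P\hat B=\langle B_t\rangle$, and $\|\langle B_t\rangle\|^2=1/d$.

For (b), let $\mathcal N=\bigcap_t\ker K_t$. Every $F_t$ acts on $\mathcal N$ as multiplication by $2$. Hence the restriction of $LO_t$ to $\mathcal N$ is one linear functional, independent of $t$. A round thus lowers $\dim\mathcal N$ by at most one. While $\mathcal N\ne0$, the number $2^d$ is a multiplier.

For (c), $\hat O_t=(\hat A^h)_h$ is independent of $t$. The accumulated gain is then one constant row vector, and its kernel is nonzero. ∎

This answers **Q2** and **Q3**. Part (a) also shows that Theorem 1 covers plants whose relative input error is arbitrarily close to one.

## 5 Conclusion and Future Works

A constant input matrix limits prediction, but it does not limit which regular periodic gaits can be locally stabilized by continual learning and linear MPC. The stacked loop succeeds whenever any smooth feedback does.

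The result is local and gives no estimate of the region of attraction or of the tracking cost. Its constants come from compactness arguments, and tuning $R$ requires measurements on the plant. It does not cover infeasible references, nonsmooth simultaneous touchdowns, or the original loop with accumulated data and fixed weights. The bound on the number of rounds also grows with the repository. Whether these restrictions can be removed remains open.

## Appendix A Related Works

**Koopman Models and Their Guarantees.** Exact time-invariant embeddings of controlled systems require special structure (Shang et al., 2026; Heeg and Worthmann, 2026). Bilinear models are a common remedy (Bruder et al., 2021). Abuduweili et al. (2026) refine the sampling and projection bounds of Li et al.

The closest closed-loop results concern an equilibrium. Shang et al. (2025) prove local exponential stability when a proportional prediction error is small enough. Abuduweili and Liu (2026) transfer latent stability to the plant when the derivative of that error is below a stability radius, and they build first-order matching into the model. Along a gait, such matching would require $P\hat B=B_t$ at every phase. Theorem 1 needs neither matching nor a small error.

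**Periodic Motion and Balance.** Pant et al. (2026) constrain a Koopman fit with Floquet information from the variational equations. Caron (2026) learns unstable eigenfunctions for balancing, with a state-independent input coupling. If a time-varying model is allowed, periodic LQR stabilizes the linearization in one design step (Bittanti and Colaneri, 2009). The cyclic matrix $\mathcal F$ comes from that theory. Our result concerns what time-invariant models can achieve.

**Iterative Learning and Classical Ingredients.** Ross and Bagnell (2012) analyze repeated identification on closed-loop data, with a bound that contains the error of the best model. Combining an exact free response with a linear forced response goes back to García (1984).

Moving a few modes while preserving the others is classical deflation (Varga, 1981; Saad, 1988), and Hu et al. (2022) learn only the unstable subspace. The quantity $M(K)$ is the Mahler measure used in networked control (Qiu et al., 2013). Lemma C.1 is a finite-horizon form of the pole reflection of expensive LQR (Kwakernaak and Sivan, 1972). The step added here is to transfer these effects from the averaged model to the true plant through Lemma 2.

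## Appendix B Algorithm

**Algorithm 1: Stacked Incremental Koopman Algorithm**

**Input:** a gait repository and a controller $\pi$ that reproduces it.

Repeat:

1. Add a small term $-J_t(x-x_t^*)$ to $\pi_t$, so that the gain is visible and $r$ does not increase.
2. If $r=0$, return $\pi$.
3. Set $U=I$ if $q=1$. Otherwise choose an admissible column.
4. Choose $H\ge H_0$. Collect rollouts of $u=\pi_t(x)+Uv$, and fit a model with $\Delta\le\delta\lambda^{2H}$.
5. Choose $R$ with $|R/R_*-1|\le\delta$, or any other $R$ that lowers $r$.
6. Add $Uv_0$ from (1) to $\pi$, and append $g$ to the lift.

## Appendix C Proof of Finite Termination

### C.1 Preliminary

**Proof of Proposition 1.** The normalized prediction error tends to $(\hat O_t-O_t)\xi+(\hat{\mathcal G}-\mathcal G_t)w$. By independence,
$$\mathcal L=\langle\|\hat O_t-O_t\|_F^2\rangle+\langle\|\hat{\mathcal G}-\mathcal G_t\|_F^2\rangle.$$
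Expanding the second term about $\mathcal G=\langle\mathcal G_t\rangle$ gives the decomposition. The first block of $\mathcal G_t$ is $B_tU$, which gives the claim about positivity.

Any responses $\hat O_t$ and $\hat G$ can be realized in the stated dimension. Near $x_t^*$, put $g(x)=(x,a,y_1,\dots,y_H)$. Here $a\in\mathbb R^p$ is the indicator vector of phase $t$, and $y_h=\hat O_{t,h}(x-x_t^*)$. This is well defined because the references are distinct. Let $a$ advance by the phase permutation, and set
$$x^+=\sum_ta_tx^*_{t+1}+y_1+\hat G_1v,\qquad y_h^+=y_{h+1}+\hat G_{h+1}v\quad(h<H),\qquad y_H^+=0.\tag{4}$$
This model reproduces the references and has the required responses. ∎

**Proof of Lemma 2.** Put $N_t=L\,(\Phi_t^{h-1})_{h=1}^H$. Then
$$LO_t=N_{t+1}F_t,\qquad S_t=N_{t+1}B_tU,\qquad F_t^+=(I-B_tUN_{t+1})F_t.\tag{5}$$
The identity $\det(I-XY)=\det(I-YX)$ gives the first claim. For the second,
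$$\langle S_t\rangle=L\bar G=L\mathcal GE=E^\top(RI+\mathcal G^\top\mathcal G)^{-1}\mathcal G^\top\mathcal GE=\bar S.\qquad∎$$

### C.2 Density of Visible Gains

**Proof of Lemma 1.** Openness follows from continuity of the spectrum and of the residues at simple eigenvalues.

For density we also use complex gains. A holomorphic function on a ball with real center, if not identically zero, cannot vanish on an open set of real points.

Let $\zeta$ be an eigenvalue of $\mathcal F$ with $|\zeta|\ge1$, belonging to gait $i$. Take right and left eigenvectors supported on that gait:
$$F_tc_t=\zeta c_{t+1},\qquad \ell_{t+1}F_t=\zeta\ell_t.$$
All $c_t$ and $\ell_t$ on the gait are nonzero. Put $\beta_t=\ell_{t+1}B_t$. Some $\beta_t$ is nonzero, since otherwise $\zeta$ would be an eigenvalue for every gain, contrary to Assumption 2.

At such a phase, put $\beta_t^\dagger=\beta_t^*/\|\beta_t\|^2$ and consider the change
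$$K_t\leftarrow K_t+\epsilon\,\zeta\,\beta_t^\dagger\ell_t.\tag{6}$$
It gives $\ell_{t+1}F_t=(1-\epsilon)\zeta\ell_t$ and leaves the dynamics on the invariant hyperplanes $\ker\ell_t$ unchanged. It therefore multiplies one copy of $\mu=\zeta^{p_i}$ by $1-\epsilon$ and fixes all other multipliers.

*Step 1: simple eigenvalues.* Choose $a\in(0,1)$ such that no eigenvalue of the starting gain has modulus in $[a,1)$. For nearby complex gains, the eigenvalues of modulus above $a$ are the roots of a monic polynomial with holomorphic coefficients. Applying (6) successively to each relevant multiplier, with small generic values of $\epsilon$, makes these roots distinct. The discriminant is therefore not identically zero, and the roots are distinct for some arbitrarily close real gain.

*Step 2: leaving the unit circle.* For a simple eigenvalue,
$$d\zeta=-\frac{\sum_t\beta_t\,(dK_t)\,c_t}{\sum_t\ell_tc_t}.$$
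Suppose $|\mu|=1$, and take $t$ with $\beta_t\ne0$. If $\mu$ is real, it stays real under real perturbations and has a nonzero differential. If $\mu$ is not real, then $\operatorname{Re}c_t$ and $\operatorname{Im}c_t$ are independent, because $c_t$ is a $\mu$-eigenvector of the real matrix $\Phi_t^{p_i}$. A real $dK_t$ can then produce any complex $d\zeta$.

In both cases $d|\mu|\ne0$. So a small real perturbation moves all multipliers off the circle.

*Step 3: nonzero residues.* The residue of $T$ at a simple eigenvalue $\zeta$ is
$$\frac{(\sum_tc_t)(\sum_t\beta_t)}{p\sum_t\ell_tc_t}.$$
Fix an unstable multiplier of gait $i$. Replacing $\zeta$ by $\zeta\omega$, with $\omega^{p_i}=1$, replaces $c_t$ by $\omega^{-t}c_t$. The discrete Fourier transform is invertible, so some root has $\sum_tc_t\ne0$. Use that root.

Suppose $\sum_t\beta_t=0$. Then at least two of the $\beta_t$ are nonzero. Let $t_1$ be such a phase and $t_2$ the next one. Apply (6) with parameter $\epsilon/(1+\epsilon)$ at $t_1$ and with parameter $-\epsilon$ at $t_2$. Define $\ell'_t=(1+\epsilon)\ell_t$ on the arc $t_1<t\le t_2$, and $\ell_t'=\ell_t$ elsewhere. Then $\ell'$ is a left eigenvector for $\zeta$ of the new matrix, and
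$$\sum_t\ell'_{t+1}B_t=\epsilon\beta_{t_1}\ne0.$$
For small $\epsilon$, the sum $\sum_tc_t$ stays nonzero. The residue is holomorphic in the gain and not identically zero, so it is nonzero at arbitrarily close real gains.

The conditions already obtained are open, so we can treat the unstable multipliers one at a time. ∎

### C.3 Contraction Predicted by the Model

In C.3 and C.4, $K$ is visible, $\lambda>1$, and $U$ is admissible. Constants $C$ do not depend on $H$.

Let $\Pi_t$ be the spectral projector of $\Phi_t^{p_i}$ onto its dominant multipliers, with $\Pi_t=0$ if the gait has none. Then $\Pi_{t+1}F_t=F_t\Pi_t$. Dominant multipliers are simple, so for some $\lambda_1\in(1,\lambda)$,
$$\|\Phi_t^h\|\le C\lambda^h,\qquad \|\Phi_t^h(I-\Pi_t)\|\le C\lambda_1^h.\tag{7}$$
Visibility and admissibility give
$$\bar G_h=\sum_{j=1}^\nu W_j\zeta_j^{h-1}+O(\lambda_1^h),\tag{8}$$
where $\nu\ge q$, the $\zeta_j$ are distinct, $|\zeta_j|=\lambda$, and $W_j\ne0$.

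**Lemma C.1.** *There are $\rho_0>0$ and $H_1$ such that $H\ge H_1$ and $0<R\le\rho_0\lambda^{2H}$ imply*
$$1-\tau\le\det(I-\bar S)\le\lambda^{-3q/2}.$$

*Proof.* The first inequality holds because the eigenvalues of $\bar S$ lie in $[0,1)$. Suppose the second fails along a sequence with $H\to\infty$ and $R\lambda^{-2H}\to0$.

Put $Z=(I-\bar S)^{-1}$. Since $Z\succeq I$ and $\det Z\le\lambda^{3q/2}$, these matrices are bounded. The block column $V=(I+\mathcal G^\top\mathcal G/R)^{-1}EZ$ has first block $V_0=I$ and satisfies
$$V^\top V+(\mathcal GV)^\top(\mathcal GV)/R=Z.\tag{9}$$
Thus $V$ is bounded and $\mathcal GV=o(\lambda^H)$.

Write $V(z)=\sum_{i<H}V_iz^i$. For $H-\nu<h\le H$, equation (8) gives
$$(\mathcal GV)_h=\sum_{i<h}\bar G_{h-i}V_i=\sum_{j=1}^\nu\zeta_j^{h-1}W_jV(1/\zeta_j)+O(\lambda_1^H).$$
These are $\nu$ equations for the matrices $\zeta_j^{H-1}W_jV(1/\zeta_j)$, with a fixed invertible Vandermonde matrix. Hence $W_jV(1/\zeta_j)\to0$ for each $j$.

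Pass to a subsequence on which $Z$ and every $V_i$ converge. The limit $V^\infty(z)$ is analytic in the unit disc, and (9) gives $\sum_i(V_i^\infty)^\top V_i^\infty\preceq Z^\infty$. The function $\det V^\infty$ equals $1$ at $0$ and vanishes at each $1/\zeta_j$.

For $1/\lambda<b<1$, concavity of $\ln\det$ and Jensen's formula give
$$\ln\det Z^\infty\ \ge\ \frac1{2\pi}\int_0^{2\pi}\ln\big|\det V^\infty(be^{\mathrm i\theta})\big|^2\,d\theta\ \ge\ 2\nu\ln(b\lambda).$$
Letting $b\to1$ yields $\det Z^\infty\ge\lambda^{2q}$. This contradicts $\det Z\le\lambda^{3q/2}$. ∎

### C.4 Effect of One Round on the Plant

**Proof of Theorem 2.** Take $\rho_0$ from Lemma C.1, and fix $\rho$ and $\eta$. Each $s_t$ is continuous in $R$ and tends to $0$ as $R\to\infty$. So $R_*$ exists, and either $R_*=\rho\lambda^{2H}$ or $\max_ts_t(R_*)=1$. In both cases, (3) and Lemma C.1 give, for $H\ge H_1$,
$$0\le\prod_t\big(1-s_t(R_*)\big)\le\lambda^{-3pq/2}.\tag{10}$$

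Suppose that no pair $(H_0,\delta)$ works. Then one of (a), (b), (c) fails along a sequence with $H\to\infty$ and $\delta\to0$. Along this sequence we may assume $R\ge\rho\lambda^{2H}/2$.

*Step 1: the gains converge.* Let $\varphi(X)=(I+X^\top X)^{-1}X^\top$. Up to sign, this is a block of the inverse of
$$\begin{pmatrix}I&-X\\X^\top&I\end{pmatrix}.$$
That matrix is the identity plus a skew-symmetric matrix, so its inverse has norm at most $1$. Hence $\|\varphi(X)\|\le1$ and $\|\varphi(X)-\varphi(Y)\|\le\|X-Y\|$. Since $L=R^{-1/2}E^\top\varphi(\mathcal G/\sqrt R)$,
$$\|L\|,\ \|\hat L\|\le C\lambda^{-H},\qquad \|\hat L-L\|\le\sqrt\Delta/R=o(\lambda^{-H}).$$
By (7), the norms of $O_t$, $G_t$ and $\mathcal G$ are at most $C\lambda^H$. Also $\|\hat O_t-O_t\|\le\sqrt{p\Delta}=o(\lambda^H)$. Therefore $\hat L\hat O_t-LO_t\to0$.

By (7) again, the matrices $N_t$ in (5) are bounded and $N_t(I-\Pi_t)\to0$. On a subsequence, $N_t\to N_t^\infty=N_t^\infty\Pi_t$. Then $K^+$ converges to a gain $K^\infty$, and
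$$F_t^\infty=(I-B_tUN_{t+1}^\infty)F_t,\qquad S_t\to S_t^\infty=N_{t+1}^\infty B_tU.$$

*Step 2: multipliers of the limit.* The map $F_t^\infty$ agrees with $F_t$ on $\ker\Pi_t$ and sends it into $\ker\Pi_{t+1}$. So all nondominant multipliers are unchanged.

Identify the quotients by these kernels with the ranges of the projectors. The induced map is $(I-\Pi_{t+1}B_tUN^\infty_{t+1})F_t$, and its first factor has determinant $\det(I-S_t^\infty)$. On gaits with no dominant multiplier, $S_t^\infty=0$. Thus the $q$ dominant multipliers $\mu_j$ are replaced by numbers $\mu'_j$ with
$$\prod_j|\mu'_j|=\Theta\prod_j|\mu_j|\le\Theta\lambda^{pq},\qquad \Theta=\prod_t|\det(I-S_t^\infty)|.\tag{11}$$

In particular $r(K^\infty)\le r(K)$, with strict inequality if $\Theta<\lambda^{-pq}$. The count $r$ is upper semicontinuous, so $r(K^+)\le r(K^\infty)$ far along the sequence.

If $\min(k,q)=1$, then $S_t^\infty$ has rank at most one, and $\det(I-S_t^\infty)=1-s_t^\infty$.

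*Step 3: the three cases.*

(a) Here $R/R_*\to1$. The matrices $\mathcal G/\sqrt R$ are bounded, so the bounds on $\varphi$ give $L(R)-L(R_*)=o(\lambda^{-H})$. Hence $s_t(R)-s_t(R_*)\to0$. By (10), $\Theta\le\lambda^{-3pq/2}$, and eventually $r(K^+)<r(K)$.

(b) By (3), $\Theta\le(1-\tau^\infty)^p$. If some $|\mu_j'|<1$, then eventually $r(K^+)<r(K)$. Otherwise (11) gives
$$M(K^\infty)=\Theta M(K)\le(1-\tau^\infty)^pM(K).$$
By continuity of $M$, the claimed inequality eventually holds.

(c) Put $\sigma^2=\langle\|S_t\|_F^2\rangle$. Then $\|\bar S\|_F\le\sigma\le1/2$. Since $-\ln(1-x)\le x+x^2$ on $[0,1/2]$, Lemma C.1 gives
$$\tfrac32q\ln\lambda\le\tau+\sigma^2.$$
Applying $\det X\le\exp\operatorname{tr}(X-I)$ to $X=(I-S_t)^\top(I-S_t)$ gives $|\det(I-S_t)|\le\exp(-s_t+\frac12\|S_t\|_F^2)$. Consequently,
$$\prod_t|\det(I-S_t)|\le\exp\Big(p\big(-\tfrac32q\ln\lambda+\tfrac32\sigma^2\big)\Big)\le\lambda^{-9pq/8}.$$
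So $\Theta<\lambda^{-pq}$, and eventually $r(K^+)<r(K)$.

Each case contradicts the choice of the sequence. ∎

### C.5 Sampling Error

**Lemma C.2.** *Let $K$ be visible with $\lambda>1$, and fix $U$. There is $C$, independent of $H$, with the following property. For $\delta,\theta>0$, any $m\ge C/(\delta\theta)$ independent rollouts of sufficiently small amplitude yield a model of dimension $n'(H+1)+p$ with $\Delta\le\delta\lambda^{2H}$, with probability at least $1-\theta$.*

*Proof.* Let $Y_j$ stack the state errors of rollout $j$, divided by $\varepsilon$. Realize by (4) the responses
$$\hat O_t=\frac pm\sum_{j:\,t_j=t}Y_j\xi_j^\top,\qquad \hat G=\frac1m\sum_jY_jw_{j,0}^\top.$$
In the limit $\varepsilon\to0$, we have $Y=O_t\xi+\mathcal G_tw$, so these estimates are unbiased for $O_t$ and $\bar G$.

By (7), block $h$ of $Y$ has second moment at most $C\lambda^{2h}$. Block $h$ of either estimate therefore has mean squared error at most $C\lambda^{2h}/m$. This block occurs $H-h+1$ times in $\hat{\mathcal G}$, so
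$$\mathbb E\Delta\le\frac Cm\sum_{h=1}^H(H-h+2)\lambda^{2h}\le\frac{C'\lambda^{2H}}m.$$
For fixed $H$, Assumption 1 shows that a positive amplitude changes the estimates by $O(\varepsilon)$, uniformly over the samples. For small $\varepsilon$, the bound thus holds with $2C'$. Markov's inequality completes the proof. ∎

### C.6 Termination under the Incremental Strategy

**Proof of Theorem 1.** By Lemma 1 and the upper semicontinuity of $r$, an arbitrarily small perturbation makes the gain visible without increasing $r$. If $r\ge1$, visibility gives $\lambda>1$. The choice of $U$ in the algorithm is admissible and has $\min(k,q)=1$.

Proposition 1 and Lemma C.2 supply a model that meets the tolerance of Theorem 2. A union bound over the rounds gives any prescribed success probability. By Theorem 2(a), the round lowers $r$ by at least one.

The added MPC vanishes on the references and is $C^2$ near them. The result is therefore again a controller, with gain (2), and the next round applies to it.

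After at most $r(K^{(0)})$ rounds, all multipliers lie inside the unit circle. Near the references the input bounds are inactive, and the return map of each gait is differentiable with Jacobian $\Phi_t^{p_i}$. Lyapunov's indirect method gives local exponential stability of every gait. ∎
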